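# Exact Tracking Regret for Multi-Robot Coverage with Bandit Feedback: The Optimal Exponent Is $1-1/(2K-1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a large team of robots can learn to coordinate optimally when it observes only the effect of the actions it executed. Xu, Lin, and Tzoumas introduced this feedback model for multi-robot submodular coordination and showed how to track one half of the optimal value. Their route to the full optimum treats all $K^N$ joint actions of $N$ robots, with $K$ actions each, as separate arms. We show that *coverage* objectives, such as the number of targets in view, require neither the discount nor an exponential number of time steps. Over $T$ adversarial steps, our algorithm has undiscounted regret $\tilde O\big((N+\Delta)^{1/(2K-1)}\,T^{1-1/(2K-1)}\big)$ against every action sequence with $\Delta$ individual switches. We prove that both exponents are optimal for every $K\ge 2$, once the team has at least logarithmic size. The lower bound holds even when there is one target per step and the benchmark never misses it. The algorithm uses population recovery to estimate the value of every joint action from a single random one. No bound of this form holds for general submodular objectives, or when only the team's total value is observed.

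## I. Introduction

Robot teams that track targets or monitor an area repeatedly face problems of the form

$$\max_{a_{i,t}\in\mathcal V_i,\ i=1,\dots,N} f_t(\{a_{1,t},\dots,a_{N,t}\}),\qquad t=1,\dots,T,\tag{1}$$

where $\mathcal V_i$ holds the $K$ actions of robot $i$ and $f_t$ is submodular. Xu, Lin, and Tzoumas [1] studied (1) when an adversary chooses $f_t$ and the robots can evaluate it only afterwards, on subsets of the actions they executed. Their running example is the number of targets seen by drones with limited fields of view. The drones cannot tell how many targets other actions would have revealed. Existing guarantees for such problems are of two kinds.

*a) Discounted benchmarks:* Bandit Sequential Greedy [1], a bandit version of the greedy algorithm of [2], has regret $\tilde O(\sqrt{TNK(\Delta+N)})$ against $1/2$ of the optimum, where $\Delta$ counts switches of the optimal actions. Against a fixed benchmark, the factor $1-1/e$ is attainable with regret $\tilde O(T^{2/3})$ for partition matroids [3] and general matroids [4]. Under a cardinality constraint it is attainable with regret $\tilde O(\sqrt T)$, first shown for a class containing coverage functions [5] and then in general [6]. These discounts reflect computational hardness. They leave open whether the feedback holds enough information to reach the optimum.

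*b) Undiscounted benchmarks:* A bandit algorithm [7] run on all joint actions has regret $\tilde O(\sqrt{K^N T(\Delta+1)})$, which is vacuous for $T\le K^N$. Lower bounds for selecting a few items out of many show that such enumeration can be unavoidable [8], [9]. Enumeration can be avoided when the outcomes of different actions are stochastic and mutually independent [10]. Overlapping fields of view violate that assumption.

**Goal.** We ask how many time steps a large team needs in order to match the *optimal* coverage under the feedback of [1], with no limit on computation.

**Contributions.** We determine the optimal exponents for every $K$.

- *Upper bound:* Undiscounted tracking regret $\tilde O\big(T\,((N+\Delta)/T)^{1/(2K-1)}\big)$ is attainable against adaptive environments (Theorem 1).
- *Lower bound:* The exponent $1/(2K-1)$ cannot be increased (Theorem 2). Large teams with $2$, $3$, or $4$ actions per robot therefore learn at the rates $T^{2/3}$, $T^{4/5}$, and $T^{6/7}$.
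- *Necessity of the assumptions:* Without coverage, or without feedback on subsets, no bound $\mathrm{poly}(N)\,T^{1-c}$ with $c>0$ is possible (Proposition 1).

To our knowledge, neither bound was known. They rest on two technical steps.

*1)* A uniformly random joint action contains each element of any other joint action independently with probability $1/K$. Evaluating actions that were not executed is thus an instance of *lossy population recovery* [11]–[13], a relative of the unseen-species problem of Good and Toulmin [14]. Polyanskiy, Suresh, and Wu [13] found the optimal bias–variance trade-off for that problem. We give an explicit estimator with their trade-off and combine it with Fixed Share [15].

*2)* The main step is the lower bound. In [13] the erasure rate is imposed on the learner. Here the robots choose it, and they can remove all erasures for a promising joint action by executing it. We therefore hide the extremal function of [13] among many candidate joint actions. The candidates overlap in such a way that no joint action observes more than a small fraction of them well.

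## II. Bandit Coverage Coordination with Exact Tracking Regret

We write $[n]=\{1,\dots,n\}$, $\mathbf 1(\cdot)$ for an indicator, and $\mathrm{Bin}(k,y)$ for a binomial random variable.

**Agents and actions.** There are $N$ robots. Their action sets $\mathcal V_i$ are disjoint and have size $K\ge2$, and $\mathcal V$ is their union. A *joint action* is a set with exactly one element of each $\mathcal V_i$.

**Objective function.** We identify a *target* with the nonempty set $U\subseteq\mathcal V$ of actions from which it is seen.

**Definition 1** (Coverage Function). *A coverage function has the form*

$$f(A)=\sum_{U}w(U)\,\mathbf 1(A\cap U\neq\emptyset),\qquad w(U)\ge0 .$$

*Throughout, we scale $f$ so that $f(A)\le1$ for every joint action $A$.*

Coverage functions are normalized, non-decreasing, and submodular. Up to scaling, they include covered area, the expected number of detections by unreliable sensors, and sums of terms $\max_{a\in A}c_a$ with $c_a\ge0$.

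**Environment.** The environment chooses a coverage function $f_t$ at each step $t$. It may use the entire past, but not the robots' random draws at step $t$.

**Bandit feedback.** After executing a joint action $A_t$, the team can evaluate $f_t(B)$ for all $B\subseteq A_t$, as in [1, Problem 1].

**Definition 2** (Exact Tracking Regret). *For a sequence $O=(O_1,\dots,O_T)$ of joint actions, let $\Delta(O)=\sum_{t<T}|O_{t+1}\setminus O_t|$ count the switches of individual robots. For an integer $\Delta\ge0$, define*

$$\mathrm{Regret}_T(\Delta)=\max_{O:\,\Delta(O)\le\Delta}\ \sum_{t=1}^T f_t(O_t)-\sum_{t=1}^T f_t(A_t).$$

When each $O_t$ maximizes $f_t$, the count $\Delta(O)$ is the *adversarial effect* of [1].

**Problem 1** (Bandit Coverage Coordination). *Find the smallest $\mathbb E[\mathrm{Regret}_T(\Delta)]$ that an algorithm can guarantee in every environment.*

## III. Extrapolated Fixed Share (EFS) Algorithm

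We first present the estimator and then the algorithm that uses it.

### A. Estimating the Value of Actions That Were Not Executed

Suppose the team executes $S$. For nonempty $B\subseteq S$, let $w_S(B)$ be the total weight of the targets with $U\cap S=B$. Since

$$f(S)-f(S\setminus B)=\sum_{\emptyset\ne B'\subseteq B}w_S(B'),$$

the feedback determines $w_S$ by Möbius inversion. We estimate the value of any joint action $A$ by

$$\hat f(A)=\sum_{\emptyset\neq B\subseteq S}w_S(B)\,g(|B\cap A|).\tag{2}$$

For $K=2$ we take the Good–Toulmin weights $g(j)=1-(-1)^j$. A target then counts twice if an odd number of the actions in $S\cap A$ saw it, and is ignored otherwise. For $K\ge3$ and an accuracy $\delta\in(0,1)$, we take

$$g(j)=\operatorname*{Res}_{z=1}\left[\frac{(Kz-K+1)^j-1}{z}\ \delta^{\,2z/(z-1)}\right].\tag{3}$$

**Lemma 1** (Simultaneous Estimation). *Let $f$ be a coverage function and let $S$ be a uniformly random joint action. For every joint action $A$,*

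$$|\mathbb E\hat f(A)-f(A)|\le2\delta f(A),\qquad |\hat f(A)|\le 2\delta^{-(K-2)}f(A).$$

Neither bound depends on $N$. The proof is in Appendix A.

### B. The EFS Algorithm

> **Algorithm 1: Extrapolated Fixed Share.**
>
> **Input:** horizon $T$ and accuracy $\delta\in(0,1/9]$.
>
> Set $\eta=\delta^{2K-2}/2$ and $\beta=1/(KNT)$. Let $p_1$ be uniform on joint actions. For $t=1,\dots,T$:
>
> 1. With probability $\delta$, execute a uniformly random joint action, form $\hat f_t$ by (2), and set $r_t=\hat f_t/\delta$.
> 2. Otherwise, execute a joint action drawn from $p_t$ and set $r_t=0$.
> 3. Let $p_{t+1}$ be the law of the following joint action. Draw $A$ with probability proportional to $p_t(A)e^{\eta r_t(A)}$. Then let each robot independently move to each of its other actions with probability $\beta$.

## IV. Performance Guarantees of EFS

### A. Computational Complexity

EFS stores $K^N$ weights, so its running time is exponential in $N$. A polynomial-time version is not to be expected. For $K=2$, take robots to be Boolean variables and targets to be clauses. A polynomial-time algorithm satisfying (5) below would then solve SAT in randomized polynomial time. The resource that EFS saves is the number of interactions with the environment.

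### B. Tracking Performance

Let $L(\Delta)=N\ln K+\Delta\ln(KNT)+1$.

**Theorem 1** (Tracking Performance). *In every environment, EFS satisfies*

$$\mathbb E\sum_{t=1}^T f_t(A_t)\ \ge\ \mathbb E\max_{O}\left[(1-9\delta)\sum_{t=1}^T f_t(O_t)-\frac{4L(\Delta(O))}{\delta^{2K-2}}\right].\tag{4}$$

*In particular, with $\delta=\min\{1/9,\,(L(\Delta)/T)^{1/(2K-1)}\}$,*

$$\mathbb E[\mathrm{Regret}_T(\Delta)]\le13\,L(\Delta)^{\frac1{2K-1}}\ T^{\,1-\frac1{2K-1}}.\tag{5}$$

The proof is in Appendix B. The maximum in (4) is inside the expectation, so (4) covers the step-by-step optimal actions of an adaptive environment, which are the benchmark of [1]. Taking $\delta=\epsilon/9$ gives regret $4(9/\epsilon)^{2K-2}L(\Delta)$ against $1-\epsilon$ times that benchmark, without knowledge of $\Delta$.

## V. Fundamental Limits

The exponent in (5) comes from uniform exploration and one particular estimator. We show that no adaptive scheme improves on it.

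**Theorem 2** (Matching Lower Bound). *For every $K\ge2$ and $\varepsilon>0$ there is a constant $C$ with the following property. Suppose that $\Lambda=T/(N+\Delta)\ge C$ and $N\ge C\ln\Lambda$. Then for every algorithm there are fixed functions $f_1,\dots,f_T$ and a sequence $O$ such that:*

- *each $f_t$ consists of one target of weight $1$;*
- *$\Delta(O)\le\Delta$, and $f_t(O_t)=1$ for all $t$;*
- *the expected number of targets that the algorithm misses satisfies*

$$\mathbb E\sum_{t=1}^T\big(1-f_t(A_t)\big)\ \ge\ T\left(\frac{N+\Delta}{T}\right)^{\frac1{2K-1}+\varepsilon}.\tag{6}$$

The proof is in Appendix C. Each $O_t$ maximizes $f_t$, so (6) also applies to the benchmark of [1] with the discount removed. Some condition on $N$ is needed, because enumerating joint actions gives regret $\tilde O(\sqrt T)$ when $N$ and $\Delta$ are fixed.

Taking $\Delta=0$ and $N=\lceil C\ln T\rceil$ in Theorem 2, and comparing with (5), gives the following.

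**Corollary 1** (Optimal Exponent). *Fix $K\ge2$. The smallest $\theta$ for which some algorithm guarantees $\mathbb E[\mathrm{Regret}_T(0)]\le\mathrm{poly}(N)\,T^{\theta}$ for all $N$ and $T$ is*

$$\theta=1-\frac1{2K-1}.$$

The two theorems also quantify how often a large team must re-select actions. An average gap of $\epsilon$ to the optimum takes about $(N+\Delta)\,\epsilon^{-(2K-1)}$ steps. Each additional action per robot multiplies this number by $\epsilon^{-2}$, whereas additional robots contribute only linearly.

Finally, both coverage and feedback on subsets are needed.

**Proposition 1** (Necessity of the Assumptions). *Let $K\ge2$.*

*(a) Suppose $f_t$ may be any normalized, non-decreasing, submodular function bounded by $1$ on joint actions. If $T\le e^{N/8}/2$, then every algorithm has $\mathbb E[\mathrm{Regret}_T(0)]\ge T/(64K)$ in some environment.*

*(b) Suppose $f_t$ is a coverage function but only $f_t(A_t)$ is observed. If $T\le(N/(8k))^k/128$ for an integer $k\ge1$, then every algorithm has $\mathbb E[\mathrm{Regret}_T(0)]\ge TK^{-k}/18$ in some environment.*

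In both cases, regret is linear whenever $T$ is a fixed power of $N$. The proof is in Appendix D.

## VI. Conclusion

**Summary.** For coverage objectives, the feedback of [1] suffices to track the optimum in a number of steps nearly linear in $N+\Delta$. The optimal regret exponent for large teams is $1-1/(2K-1)$.

**Limitations.** (i) EFS is centralized and takes exponential time. (ii) Bounds (5) and (6) differ by a factor $\Lambda^{\varepsilon}$ and a logarithm. (iii) The constant $C$ is very large, and the hard targets need not arise from planar fields of view. (iv) The results are theoretical, and we report no simulations.

**Future work.** Geometric restrictions on the sensors may allow better exponents. It is also open whether (5) can be attained with polynomially many calls to an offline coverage solver.

## Appendix A: Proof of Lemma 1

Since $g(0)=0$, we have $\hat f(A)=\sum_U w(U)\,g(|U\cap A\cap S|)$. The elements of $A$ belong to different robots, so $|U\cap A\cap S|$ is distributed as $\mathrm{Bin}(|U\cap A|,1/K)$. It therefore suffices to prove

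$$|g(j)|\le2\delta^{-(K-2)}\quad(j\ge0),\qquad |\mathbb E\,g(\mathrm{Bin}(k,1/K))-1|\le2\delta\quad(k\ge1).\tag{7}$$

For $K=2$ this is immediate, because $\mathbb E(-1)^{\mathrm{Bin}(k,1/2)}=0$.

Let $K\ge3$. We use Carleman's classical device of inserting a damping factor into a Cauchy integral. Put

$$\omega=Kz-K+1,\qquad Q(z)=\exp\Big(\ln(1/\delta)\,\frac{2z}{1-z}\Big).$$

The function $Q$ is holomorphic away from $z=1$, with $Q(0)=1$ and $Q(\infty)=\delta^2$. Its Laurent coefficients at $1$ are real, so $g$ is real. We have

$$\frac{2z}{1-z}=\frac2{1-z}-2=\frac{2K}{1-\omega}-2,$$

and $\operatorname{Re}\frac1{1-v}\le\frac12$ whenever $|v|>1$. Hence

$$|Q(z)|\le\delta\ \text{ if }|z|>1,\qquad |Q(z)|\le\delta^{-(K-2)}\ \text{ if }|\omega|>1.\tag{8}$$

For $1<\rho<K-1$, the circle $|\omega|=\rho$ encloses $z=1$ but not $z=0$. Its radius in the $z$-plane is $\rho/K$, and $|z|\ge(K-1-\rho)/K$ on it. Integrating over this circle gives

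$$|g(j)|\le\frac{\rho\,(\rho^j+1)}{K-1-\rho}\ \delta^{-(K-2)}.$$

Letting $\rho\downarrow1$ proves the first part of (7).

Next, $\mathbb E\,\omega^{\mathrm{Bin}(k,1/K)}=z^k$, so

$$\mathbb E\,g(\mathrm{Bin}(k,1/K))=\operatorname*{Res}_{z=1}\ z^{k-1}Q(z)-\operatorname*{Res}_{z=1}\ \frac{Q(z)}z .$$

For $k\ge1$, the first residue has modulus at most $\delta$: integrate over $|z|=\rho$, use (8), and let $\rho\downarrow1$. The residues of $Q(z)/z$ at $0$ and $1$ sum to $Q(\infty)=\delta^2$, so the second residue equals $\delta^2-1$. The bias is thus at most $\delta+\delta^2\le2\delta$. ∎

## Appendix B: Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given the past and $f_t$. By Lemma 1 and $f_t(A)\le1$, every joint action $A$ satisfies

$$|\eta r_t(A)|\le1,\qquad|\mathbb E_t r_t(A)-f_t(A)|\le2\delta f_t(A),\qquad\eta\,\mathbb E_t[r_t(A)^2]\le2\delta f_t(A).$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, it follows that

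$$\mathbb E_t\,e^{\eta r_t(A)}\le1+\eta(1+4\delta)f_t(A),\qquad \mathbb E_t\,e^{-\eta r_t(A)}\le e^{-\eta(1-4\delta)f_t(A)}.\tag{9}$$

Let $\pi$ be the law of the Markov chain on joint actions that starts uniformly and makes the independent moves of line 3 of Algorithm 1. Then

$$\pi(O)\ge K^{-N}\beta^{\Delta(O)}\Big(1-\frac1{NT}\Big)^{N(T-1)}\ge e^{-L(\Delta(O))}.$$

Define

$$W=\sum_O\pi(O)\,e^{\eta\sum_t r_t(O_t)},\qquad Z=\sum_O\pi(O)\,e^{\eta\sum_t[(1-4\delta)f_t(O_t)-r_t(O_t)]}.$$

By induction, $p_t(A)$ is proportional to $\sum_{O:\,O_t=A}\pi(O)\exp(\eta\sum_{s<t}r_s(O_s))$. Hence $W=\prod_t\sum_A p_t(A)e^{\eta r_t(A)}$, and

$$\mathbb E\ln W\le\eta(1+4\delta)\,\mathbb E\sum_t\sum_A p_t(A)f_t(A)\le\eta\,\frac{1+4\delta}{1-\delta}\ \mathbb E\sum_t f_t(A_t).\tag{10}$$

The first inequality uses Jensen's inequality and (9). The second holds because EFS samples from $p_t$ with probability $1-\delta$.

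The second bound in (9), applied successively to each fixed $O$, gives $\mathbb EZ\le1$. Hence $\mathbb E\ln Z\le0$. Keeping one term of $W$ and one of $Z$ shows that, for all $O$ simultaneously,

$$\ln W+\ln Z\ge\eta(1-4\delta)\sum_t f_t(O_t)-2L(\Delta(O)).$$

Maximize over $O$, take expectations, and apply (10). Since $(1-4\delta)(1-\delta)/(1+4\delta)\ge1-9\delta$ and $2/\eta=4\delta^{-(2K-2)}$, we obtain (4).

By (4), the expected regret is at most $9\delta T+4L(\Delta)\delta^{-(2K-2)}$. This gives (5) when $(L(\Delta)/T)^{1/(2K-1)}\le1/9$. Otherwise the right side of (5) exceeds $T$, and (5) is trivial. ∎

## Appendix C: Proof of Theorem 2

We first construct a random count that is hard to analyze after erasures. We embed such counts in a block of robots whose size depends only on $K$ and $\varepsilon$. We then combine blocks and repeat the resulting instance over time.

### 1) One count

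**Lemma 2.** *Let $\lambda>0$ and $0<\tau\le1/2$. There are a law $P_\lambda$ on $\{0,1,\dots\}$ and a function $\sigma_\lambda$ with values in $[-1,1]$ such that, for $k\sim P_\lambda$,*

$$P_\lambda(0)=\tfrac\tau4e^{-\lambda},\qquad\sigma_\lambda(0)=1,\qquad\mathbb E\,\sigma_\lambda(k)=0.$$

*Moreover, if $y\in[0,1]$ and $k'\sim\mathrm{Bin}(k,y)$ given $k$, then*

$$\chi_\lambda(y):=\mathbb E\big[\,\mathbb E[\sigma_\lambda(k)\mid k']^2\,\big]\le\exp\Big(-2\lambda\Big(\frac1{y+\tau}-1\Big)\Big).\tag{11}$$

*Proof.* We adapt the extremal function of [13]. Let $a=1-\tau$ and

$$\Phi(v)=\exp\Big(-\lambda\,\frac{1+v}{1-v}\Big),\qquad D(z)=\frac\tau4(1-z)\,\Phi(az)=\sum_{k\ge0}D_kz^k .$$

Since $|\Phi|\le1$ on the open unit disk, its Taylor coefficients lie in $[-1,1]$. Thus $D_0=\frac\tau4e^{-\lambda}\le\frac18$ and $|D_k|\le\frac\tau2a^{k-1}$ for $k\ge1$. Also $\sum_kD_k=D(1)=0$. Set

$$P_\lambda(0)=D_0,\qquad P_\lambda(k)=(1-D_0)\,\tau a^{k-1}\ \ (k\ge1),\qquad\sigma_\lambda(k)=D_k/P_\lambda(k).$$

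All claims except (11) follow. Inequality (11) is trivial if $y=0$ or $y\ge1-\tau$, so assume $0<y<1-\tau$.

Given $k\ge1$, the variable $k-1$ is geometric. Thinning it at rate $y$ gives the geometric law $(1-b)b^i$, where $b=ay/(\tau+ay)\le a$. The remaining unit is erased with probability $1-y$. Therefore

$$\Pr(k'=i)\ge(1-D_0)(1-y)(1-b)b^i\ge\tfrac78\tau^2b^i.$$

The numbers $D'_i=\mathbb E[\sigma_\lambda(k)\mathbf 1(k'=i)]$ are the Taylor coefficients of $\omega\mapsto D(1-y+y\omega)$.

Consider any $z$ with $|z-(1-y)|\le y/\sqrt b$, and put $y'=ay+\tau\le1$. Since $y/\sqrt b=\sqrt{y(y+\tau/a)}<y+\tau/a$, the point $v=az$ satisfies $|v-(1-y')|<y'$. This implies $|v|<1$ and $\operatorname{Re}\frac{1+v}{1-v}>\frac1{y'}-1$. So $D$ is holomorphic at $z$, we have $|1-z|\le3$, and

$$|D(z)|\le\tfrac{3\tau}4\,e^{-\lambda(1/y'-1)}.$$

Parseval's identity on the circle $|\omega|=b^{-1/2}$ now gives

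$$\chi_\lambda(y)=\sum_i\frac{(D'_i)^2}{\Pr(k'=i)}\le\frac8{7\tau^2}\sum_i(D_i')^2b^{-i}\le\frac9{14}\,e^{-2\lambda(1/y'-1)}.$$

Since $y'\le y+\tau$, this proves (11). ∎

### 2) One block

The block is in the spirit of the long code [16]. It has parameters $\tau$, $\lambda$, an integer $r$, and an even integer $M$. Put $d=(K-1)r$ and $n=M/2+1$, and assume $d/n\le\tau\le1/2$.

**Robots.** There is one robot for each $(K-1)\times r$ array $x$ of distinct labels from $[M]$. Let $n_0$ be the number of robots. Robot $x$ has the actions $(x,0),\dots,(x,K-1)$. We write $x_i$ for row $i$, with $x_0=\emptyset$, and we treat arrays and rows as sets of labels when convenient.

**Plans.** For $j\in[M]$, the *plan* $C_j$ is the following joint action of the block. Robot $x$ plays $(x,i)$ if $j\in x_i$, and plays $(x,0)$ if $j\notin x$.

**Reference target.** Draw a uniformly random set $Y\subset[M]$ of size $M/2$. Define the pairwise disjoint, nonempty sets

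$$F=\{(x,i):x\subseteq Y,\ i\ge1\},\qquad R_0=\{(x,0):x\subseteq Y\},$$

$$R_j=\{(x,i):x\subseteq Y\cup\{j\},\ j\in x_i\}\qquad(j\in[M]\setminus Y).$$

Let $\lambda_0=\lambda/K$ and $\lambda_1=(K-1)\lambda/K$. Draw independent counts $k_0\sim P_{\lambda_0}$ and $k_j\sim P_{\lambda_1}$ for $j\in[M]\setminus Y$. Sample $k_0$ elements of $R_0$ and $k_j$ elements of each $R_j$, independently and uniformly with replacement. The target consists of $F$ and all sampled elements.

If $j\in Y$, then $C_j$ meets $F$. If $j\notin Y$, then $C_j$ contains $R_0\cup R_j$ and is disjoint from $F$ and from every other $R_l$. So $C_j$ misses the target exactly when $j\notin Y$ and $k_0=k_j=0$. This event has probability

$$\mu=\tau^2e^{-\lambda}/32 .$$

For $j\in[M]$, let $h_j=\sigma_{\lambda_0}(k_0)\,\sigma_{\lambda_1}(k_j)$ if $j\notin Y$, and let $h_j=0$ otherwise. Lemma 2 and the independence of the counts give

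$$|h_j|\le1,\quad\mathbb Eh_j=0,\quad h_j=1\text{ if }C_j\text{ misses},\quad\mathbb E[h_j\mathbf 1(C_l\text{ misses})]=0\ \ (l\ne j).\tag{12}$$

**Observation.** When the block plays $S$, we reveal $Y$ and, for each of the sets $R_0$ and $R_j$, the list of its sampled elements that belong to $S$. Call this observation $V(S)$. It determines which actions of $S$ see the target, so it is at least as informative as the bandit feedback. Define

$$I(S)=\frac1M\sum_{j=1}^M\mathbb E\big[\,\mathbb E[h_j\mid V(S)]^2\,\big].$$

**Lemma 3.** *For every $\kappa\in(0,2K-2)$, the parameters can be chosen so that $M\ge\mu^{-(\kappa+1)}$ and*

$$I(S)\le\mu^\kappa\ \text{ for every joint action }S\text{ of the block},\qquad I(C_l)\le\mu^{\kappa+1}\ \text{ for every plan }C_l.$$

*Proof.* Let $y_0=|S\cap R_0|/|R_0|$ and $y_j=|S\cap R_j|/|R_j|$. Given $Y$, the list lengths are independent thinnings of the counts at these rates. Given also the lengths, the entries of the lists are independent of the counts. Therefore

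$$I(S)=\tfrac12\,\mathbb E\big[\chi_{\lambda_0}(y_0)\,\chi_{\lambda_1}(y_j)\big],\tag{13}$$

where $(Y,j)$ is uniform among the pairs with $j\in[M]\setminus Y$.

Condition on $Y^+=Y\cup\{j\}$. Then $j$ is uniform among the $n$ labels of $Y^+$. Let $x$ be a uniformly random array with labels in $Y^+$, let $(x,s(x))$ be its action in $S$, and put $q=\Pr(s(x)=0)$. For each $j\in Y^+$ we have $\Pr(j\in x)=d/n$, and

$$y_0=\Pr(s(x)=0\mid j\notin x)\le q+\tau,\qquad y_j=\Pr(j\in x_{s(x)}\mid j\in x).$$

Consequently, every function $\psi$ on $Y^+$ satisfies

$$\mathbb E_j[\psi(j)\,y_j]=\frac1d\ \mathbb E_x\sum_{l\in x_{s(x)}}\psi(l).\tag{14}$$

Taking $\psi=1$ gives $\mathbb E_jy_j=(1-q)/(K-1)$.

Now take $\psi(j)=y_j-\mathbb E_jy_j$, and let $v$ be the variance of $y_j$. Each row is a sample without replacement, so each row sum $\Psi_i=\sum_{l\in x_i}\psi(l)$ has $\mathbb E\Psi_i^2\le rv$. By (14),

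$$v\le\frac1d\,\mathbb E\Big(\sum_{i=1}^{K-1}\Psi_i^2\Big)^{1/2}\le\sqrt{v/d}.$$

Thus $v\le1/d$, which says that $S$ observes almost all labels at almost the same rate.

By Chebyshev's inequality, $y_j\le\mathbb E_jy_j+\tau$ except with probability at most $1/(d\tau^2)$. Outside that exceptional event,

$$(y_0+\tau)+(K-1)(y_j+\tau)\le1+2K\tau .$$

The inequality between arithmetic and harmonic means then gives

$$\frac1{y_0+\tau}+\frac{K-1}{y_j+\tau}\ge\frac{K^2}{1+2K\tau}\ge K^2(1-2K\tau).$$

Substituting into (11) and (13), and using $\chi\le1$ on the exceptional event, we get

$$I(S)\le e^{-\lambda(2K-2-4K^2\tau)}+\frac1{d\tau^2}.\tag{15}$$

If $S=C_l$ and $j\ne l$, then $j\in x_{s(x)}$ requires $j$ and $l$ to share a row. Hence $y_j\le(r-1)/(n-1)\le\tau$. Since $\Pr(j=l)=1/M$ and $2\lambda_1\ge\lambda$, (11) and (13) give

$$I(C_l)\le e^{-\lambda(1/(2\tau)-1)}+\frac1M.\tag{16}$$

Choose the parameters in the following order.

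1. Take $\tau$ so small that $2K-2-4K^2\tau>\kappa$ and $1/(2\tau)-1>\kappa+1$.
2. Take $\lambda$ so large that the exponentials in (15) and (16) are at most $\mu^\kappa/2$ and $\mu^{\kappa+1}/2$, respectively. This is possible because $\mu=\tau^2e^{-\lambda}/32$.
3. Take $r$ so large that $1/(d\tau^2)\le\mu^\kappa/2$.
4. Take $M$ so large that $1/M\le\mu^{\kappa+1}/2$ and $d/n\le\tau$. ∎

### 3) A change of measure

**Lemma 4.** *Let $J$ be a random parameter, independent of the algorithm's randomness. Under $\mathbb P_0$, let the observation at step $t$, given $J$, the past, and $A_t$, have a discrete law depending only on $A_t$. Under $\mathbb P$, let it have density $1-G_t$ with respect to that law, where $G_t$ is a function of $J$, $A_t$, and the observation. Let $\varsigma$ be a bounded stopping time with*

$$\mathbb E_0\sum_{t\le\varsigma}G_t^2\le\tfrac1{32}.$$

*If an event $\mathcal E$ is determined by $J$ and the first $\varsigma$ steps, and $\mathbb P_0(\mathcal E)\ge1/2$, then $\mathbb P(\mathcal E)\ge1/9$.*

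*Proof.* Under $\mathbb P_0$, the $G_t$ are martingale differences. By the inequalities of Chebyshev and Markov, the events $\sum_{t\le\varsigma}G_t>1/2$ and $\sum_{t\le\varsigma}G_t^2>1/4$ each have probability at most $1/8$. Outside them, $|G_t|\le1/2$ for all $t\le\varsigma$, and the likelihood ratio satisfies

$$\prod_{t\le\varsigma}(1-G_t)\ge\exp\Big(-\sum_{t\le\varsigma}(G_t+G_t^2)\Big)\ge e^{-3/4}.$$

Hence $\mathbb P(\mathcal E)\ge e^{-3/4}/4>1/9$. ∎

### 4) Combining blocks

Fix $\kappa\in(0,2K-2)$ with $1/(\kappa+1)<1/(2K-1)+\varepsilon$, and fix a block from Lemma 3. Below, $c_0$ and $c_1$ are positive constants that depend only on $K$ and $\varepsilon$.

Take $m$ disjoint copies of the block. For $J=(j_1,\dots,j_m)\in[M]^m$, let $O_J$ play plan $C_{j_b}$ in block $b$. Call the joint actions $O_J$ *regular* and all others *irregular*.

The environment draws $J$ uniformly, once. At each step it independently presents one of two targets, each with probability $1/2$.

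- *Signal target.* This is the union of the targets of the $m$ blocks. Its underlying random variables have density $1-\prod_{b=1}^m h_{j_b}$ with respect to $m$ independent reference draws, where $h_{j_b}$ is evaluated in block $b$. By (12), this is a probability density.
- *Penalty target.* Choose a block uniformly, and then choose uniformly a joint action $S'$ of that block that is not a plan. The target consists of all actions of that block outside $S'$.

By (12), $O_J$ never misses the signal target, and every other regular joint action misses it with probability exactly $\mu^m$. The penalty target is missed only by playing $S'$ in the chosen block. So the probability $\ell_J(A)$ that $A$ misses the presented target satisfies

$$\ell_J(O_J)=0,\qquad\ell_J(A)=\frac{\mu^m}2\ \text{ for other regular }A,\qquad\ell_J(A)\ge\frac1{2mK^{n_0}}\ \text{ for irregular }A.\tag{17}$$

We make the task easier for the algorithm. At every step we draw both targets and reveal the coin, the whole penalty target, and the observation $V$ of the signal target in every block. The coin and the penalty target are independent of everything else, so they count as internal randomness.

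Let $\mathbb P$ be the resulting law. Let $\mathbb P_0$ be the law in which the signal target is made of independent reference draws. Then Lemma 4 applies with

$$G_t=\prod_{b=1}^m\mathbb E\big[h_{j_b}\mid V(A_{t,b})\big],$$

where $A_{t,b}$ is the part of $A_t$ in block $b$.

Under $\mathbb P_0$, the coordinates of $J$ are independent, uniform, and independent of the interaction. So the conditional mean of $G_t^2$, given the algorithm's history and $A_t$, is $\prod_bI(A_{t,b})$. By Lemma 3, this is at most $\mu^{\kappa m}$, and at most $\mu^{(\kappa+1)m}$ when $A_t$ is regular.

Set

$$T_m=\lfloor\mu^{-(\kappa+1)m}/64\rfloor,\qquad E_m=\lfloor\mu^{-\kappa m}/64\rfloor .$$

Assume that $m$ is large enough that $E_m\ge1$ and $\mu^m\le1/(mK^{n_0})$. Let $\varsigma$ be the step of the $E_m$-th irregular play, or $T_m$ if that comes first. Then

$$\mathbb E_0\sum_{t\le\varsigma}G_t^2\le E_m\,\mu^{\kappa m}+T_m\,\mu^{(\kappa+1)m}\le\tfrac1{32}.$$

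Let $\mathcal E$ be the event that $O_J$ is not played in the first $\varsigma$ steps. Its complement has $\mathbb P_0$-probability at most $T_m/M^m\le1/64$. Hence $\mathbb P(\mathcal E)\ge1/9$.

On $\mathcal E$, the algorithm either makes $E_m$ irregular plays or spends all $T_m$ steps away from $O_J$. By (17), its expected number of misses is

$$\mathbb E\sum_{t\le T_m}\ell_J(A_t)\ge\frac19\min\Big\{\frac{E_m}{2mK^{n_0}},\ \frac{T_m\mu^m}2\Big\}\ge\frac{c_0\,\mu^{-\kappa m}}m.\tag{18}$$

### 5) Repeating the instance

Let

$$m=\Big\lfloor\frac{\ln\Lambda}{(\kappa+1)\ln(1/\mu)}\Big\rfloor .$$

Then $T_m\le\Lambda$ and $\mu^{-\kappa m}\ge\mu^\kappa\Lambda^{\kappa/(\kappa+1)}$. If $C$ is large enough, the hypotheses of Theorem 2 ensure that (18) applies and that $N\ge mn_0$.

Run

$$B=\lfloor N/(mn_0)\rfloor+\lfloor\Delta/(mn_0)\rfloor\ \ge\ \frac{N+\Delta}{3mn_0}$$

independent copies of the instance in consecutive phases of $T_m$ steps. They fit in the horizon because $BT_m\le(N+\Delta)\Lambda=T$. In the remaining steps, present the target $U=\mathcal V$.

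The first $\lfloor N/(mn_0)\rfloor$ phases use disjoint groups of robots, so one joint action serves all of them. Each later phase reuses the first group and costs the benchmark at most $mn_0$ switches. So, almost surely, some sequence $O$ with $\Delta(O)\le\Delta$ sees every target.

The history before a phase is independent of that phase's instance, so (18) holds in every phase. The expected total number of misses is at least

$$\frac{B\,c_0\,\mu^{-\kappa m}}m\ \ge\ \frac{c_1\,T\,\Lambda^{-1/(\kappa+1)}}{\ln^2\Lambda}\ \ge\ T\,\Lambda^{-\frac1{2K-1}-\varepsilon},$$

where the last inequality holds for $\Lambda\ge C$ with $C$ large enough. The targets were drawn independently of the algorithm, so some fixed realization attains this bound. ∎

## Appendix D: Proof of Proposition 1

**(a)** We use the hidden-set method of [17], [18]. Draw a uniformly random joint action $O$. For $A\subseteq\mathcal V$, put $u=|A\cap O|/N$ and $v=|A\setminus O|/N$. At every step, use

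$$f(A)=u+v-\frac{(u+v)^2-\max\{u-3/4,\,0\}^2}{2K}.$$

The partial derivatives in $u$ and $v$ are $1-(v+\min\{u,3/4\})/K$ and $1-(u+v)/K$. Both are nonnegative and non-increasing in each variable. So $f$ is normalized, non-decreasing, and submodular. It is at most $1$ on joint actions.

If $|A_t\cap O|\le3N/4$, the feedback depends only on the sizes of the subsets, and $f(O)-f(A_t)=1/(32K)$. Run the algorithm on this size-only feedback, which makes its actions independent of $O$. By Hoeffding's inequality, the probability that any of them overlaps $O$ in more than $3N/4$ elements is at most $Te^{-N/8}\le1/2$. Otherwise the true run coincides with this one and has regret $T/(32K)$. Regret is never negative here, so the claim follows.

**(b)** We use a planted parity distribution, as in [19]. Draw $O$ uniformly. Let $\sigma(e)=-1$ for $e\in O$ and $\sigma(e)=1/(K-1)$ for the other actions, so that $\sigma$ has mean zero on $\mathcal V$.

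At each step, independently draw the target $\{e_1,\dots,e_k\}$, where $(e_1,\dots,e_k)$ has density $1-\prod_l\sigma(e_l)$ with respect to the uniform law on $\mathcal V^k$. Put $X(A)=|A\cap O|/N-1/K$. For uniform $e$ and any joint action $A$, we have $\mathbb E[\sigma(e)\mathbf 1(e\notin A)]=X(A)/(K-1)$. So $A$ misses the target with probability $p-\gamma(A)$, where

$$p=(1-1/K)^k,\qquad\gamma(A)=\Big(\frac{X(A)}{K-1}\Big)^k\le K^{-k}=\gamma(O).$$

Apply Lemma 4 with $J=O$, $\varsigma=T$, and $\mathbb P_0$ given by the uniform law on $\mathcal V^k$. Under $\mathbb P_0$, the action $A_t$ is independent of $O$. Integrating Hoeffding's tail bound gives $\mathbb E_0X(A_t)^{2k}\le2\,k!\,(2N)^{-k}$. The observation is a single bit, with $p\ge2^{-k}$ and $1-p\ge1/K$. Therefore

$$\mathbb E_0G_t^2=\frac{\mathbb E_0\gamma(A_t)^2}{p(1-p)}\le4(k/N)^k\le\frac1{32T}.$$

Let $\mathcal E$ be the event that $|X(A_t)|\le1/4$ for all $t$. By Markov's inequality, its complement has $\mathbb P_0$-probability at most $2T(8k/N)^k\le1/64$. Hence $\mathbb P(\mathcal E)\ge1/9$.

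On $\mathcal E$, every step has $\gamma(O)-\gamma(A_t)\ge K^{-k}/2$, and this difference is always nonnegative. The expected regret is therefore at least $TK^{-k}/18$. ∎
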